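\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand\RR{\mathbb{R}}
\newcommand\KK{\mathbb{K}}
\newcommand\Pb{\mathbf{P}}
\newcommand\Ex{\mathbf{E}}
\newcommand\dd{\,\mathrm{d}}
\newcommand\1{\mathbf{1}}
\newcommand\Aa{\mathcal{A}}
\newcommand\Ee{\mathcal{E}}
\newcommand\Qq{\mathcal{Q}}
\newcommand\Rr{\mathcal{R}}
\newcommand\mle{\widehat\vartheta}
\newcommand\tY{\widetilde Y}

\title{On the Successive Values of the Maximum Likelihood Estimator\\
in a Poissonian Change-Point Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum likelihood estimator of the location of a jump in a piecewise
constant Poisson intensity is recomputed after each of $n$ independent
realizations. Two quantities are studied: the number of times the estimator
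changes and the number of distinct values it takes. For a fixed jump size,
both grow almost surely like $\ln n$, and the constant for the first one is
found in closed form. For a jump size $r_n\to0$ with $nr_n^2\to+\infty$, they
have very different orders. The mean number of changes is equivalent to
$6\psi|r_n|^{-1}\ln(nr_n^2)$, where $\psi$ is the baseline intensity, while the
number of distinct values has the exact order $\ln^2(1/|r_n|)\ln n$. However
small the jump is, the mean number of distinct values is $O(\ln^3n)$. These
results are deduced from non-asymptotic bounds which are uniform in the jump
size.
\end{abstract}

\section{Introduction}

In a regular statistical model, the maximum likelihood estimator (MLE)
typically moves with every new observation. The estimation of an endpoint of
the support is the opposite extreme. There the MLE moves only at record times,
so it changes about $\ln n$ times during the first $n$
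observations~\cite{Re62}, and it never comes back to an earlier value.
Change-point models for Poisson processes are of a third kind. The MLE sits at
an observed point and can stay there for a long time, but it can move in both
directions and it can return.

For one given large number $n$ of realizations, the behavior of this estimator
is well understood (see~\cite{IH81,Ku98}, and~\cite{AD26} for a recent
extension). Dachian and Yang~\cite{DY15} let the jump size $r_n$ depend on $n$.
They showed that the limiting likelihood ratio is of log Poisson type if
$r_n\to r\ne0$ and of log Wiener type if $r_n\to0$; the two limits had been
connected in~\cite{Da10}. Here we look at the whole sequence
$\mle_1,\ldots,\mle_n$ of estimators obtained as the realizations of their
model arrive one by one. How many times does the estimator change, and how many
different locations does it propose?

Let the intensity jump from $\psi$ to $\psi+r$, and put
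$\rho=|\ln(1+r/\psi)|$. We prove that the mean number of changes is
$\gamma(\rho)\bigl(\ln(nr^2)+O(1)\bigr)$ whenever $nr^2\ge1$, where
\begin{equation}\label{gamma}
\gamma(\rho)=\frac{2\rho}{e^\rho-1-\rho}
+\frac{e^\rho\,(e^\rho-1+\rho)}{(e^\rho-1)^2}\,.
\end{equation}
This function tends to the record constant $1$ as $\rho\to+\infty$ and is
equivalent to $6/\rho$ as $\rho\to0$. We also prove that the number of distinct
values has the exact order $\ln n\,\ln^2\bigl(3+\min\{n,r^{-2}\}\bigr)$. For
example, take the values $\psi=1.5$ and $r_n=n^{-1/4}$ used in the simulations
of~\cite{DY15}. The mean number of changes is then equivalent to
$4.5\,n^{1/4}\ln n$, but the number of locations visited is only of order
$\ln^3n$.

The informal reason for this gap is the following. For a small jump, the
maximum of the likelihood has competitors on about $\ln(1/|r|)$ dyadic scales.
Increasing the sample by a fraction $\delta$ lets a competitor on a given scale
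win with probability of order $\sqrt\delta$. So a location is abandoned when
$\delta$ is of order $\ln^{-2}(1/|r|)$. Before this happens, two distant and
nearly tied locations may exchange the lead a great number of times.

To our knowledge, neither count has been studied for change-point estimators,
and neither follows from the weak convergence of likelihood ratios. Let us
indicate the closest works. Hjort and Fenstad~\cite{HF92} count the times at
which a regular estimator is far from its target. Groeneboom~\cite{Gr83}
describes the location of the maximum of a fixed Brownian path as the drift
varies. Romano et al.~\cite{REFR23} bound the number of candidate change-points
when a single series is prolonged. In our problem the whole path receives new
noise at each step, which is closer to the dynamical random walks of Benjamini
et al.~\cite{BHPS03}. Our main tools are the ballot theorem and the identity of
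Sparre Andersen. We also borrow from Denisov, Sakhanenko and
Wachtel~\cite{DSW18} the idea of treating a moving boundary by combining
optional stopping with a correlation inequality.

Note that we consider only baselines which are constant in time. Note also
that, for a vanishing jump, we obtain the mean number of changes but not a law
of large numbers, and that the number of distinct values is determined up to
constant factors.

Section~\ref{model} presents the model and a basic identity.
Section~\ref{changes} is devoted to the number of changes and
Section~\ref{values} to the number of distinct values. Almost sure results for
a fixed jump size are derived in Section~\ref{as}. The lemmas are proved in
Section~\ref{proofs}.

\section{Change-point model with growing number of realizations}
\label{model}

Let $X_1,X_2,\ldots$ be independent Poisson processes on $[0,\tau]$ with
intensity function $\psi+r\1_{\{t>\vartheta\}}$. The numbers $\psi$ and $r\ne0$
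are known, and $\vartheta$ is the unknown parameter. We use the following
conditions.

\medskip
\noindent\textbf{(A1)} Both $\psi$ and $\psi+r$ belong to a given interval
$[\ell_1,\ell_2]\subset(0,+\infty)$.

\medskip
\noindent\textbf{(A2)} The true value $\vartheta$ belongs to a given compact
$\KK\subset(0,\tau)$.

\medskip
These conditions are in force in all the lemmas. The letters $c$ and $C$ denote
positive constants which may change from line to line. Like the constants in
$O(\cdot)$ and $\asymp$, they depend only on $\ell_1$, $\ell_2$, $\tau$ and
$\KK$. In particular, $\psi$ and $r$ may depend on the total number $n$ of
realizations.

Let $L_k$ be the likelihood of $X_1,\ldots,X_k$. The MLE $\mle_k$ is the point
$\theta\in[0,\tau]$ maximizing $\max\{L_k(\theta+),L_k(\theta-)\}$. We study
$$
S_n=\#\{1\le k<n:\ \mle_{k+1}\ne\mle_k\}
\qquad\text{and}\qquad
D_n=\#\{\mle_1,\ldots,\mle_n\}.
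$$

\paragraph{Reduced model}
Reversing time if necessary, we can suppose in the proofs that $r>0$. In the
variable $u=(t-\vartheta)\,r/\rho$, the observation interval becomes $J=[-A,B]$
with $A\asymp B\asymp1$, and the intensity becomes
$$
\lambda(u)=a\1_{\{u\le0\}}+b\1_{\{u>0\}},\qquad
a=\frac\rho{e^\rho-1}<1<b=\frac\rho{1-e^{-\rho}}\,.
$$
We have $b-a=\ln(b/a)=\rho$. Hence the function $\kappa(x)=x-1-\ln x$ takes the
same value at $a$ and at $b$, and we denote this value by $\kappa$. Note that
$$
a\asymp b\asymp1,\qquad 1-a\asymp b-1\asymp\rho\asymp|r|\le C,\qquad
\kappa\asymp\rho^2,\qquad\gamma(\rho)\asymp1/\rho .
$$

We extend the realizations to $\RR$ with the intensity $\lambda(\cdot)$. Let
$N_k(u)$ be the number of points of the first $k$ realizations in $[0,u)$ if
$u\ge0$, and minus their number in $[u,0)$ if $u<0$. The upper semicontinuous
version of the log-likelihood ratio is $\rho Y_k$, where
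$$
Y_k(u)=ku-N_k(u).
$$
For $I=J$ or $I=\RR$, let $\xi_k^I$ be the maximizer of $Y_k$ on $I$. It is
either a point of one of the first $k$ realizations or, if $I=J$, the endpoint
$B$. It is almost surely unique, since a tie requires two candidates whose
distance is a multiple of $1/k$. The MLE corresponds to $\xi_k=\xi_k^J$.

\paragraph{Classical facts}
Let $\Pi$ be a Poisson process on $\RR_+$ of constant intensity $\lambda$, let
$Z(u)=u-\Pi(u)$, and let $\sigma_y$ be the first time $Z$ reaches the level
$y\geq 0$. We use the following facts (see~\cite{Ta67,Fe71}).

\medskip
\noindent\textbf{(P1)} (Ballot theorem.) One has
$\Pb\bigl(Z(u)\le Z(d)\text{ for all }u\le d\bigm|Z(d)\bigr)=Z(d)^+/d$. If
$\lambda<1$, then $\Pb(\inf Z=0)=1-\lambda$.

\medskip
\noindent\textbf{(P2)} For an integer $i\ge1$, the finite values of $\sigma_i$
are integers, and $\Pb(\sigma_i=j)=\frac ij\,\Pb(Z(j)=i)$. Moreover, if $d-y$
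is a nonnegative integer, then
$$
\Pb(Z(d)=y)=\lambda^{-y}e^{-\kappa(\lambda)d}\,\frac{e^{-d}d^{\,d-y}}{(d-y)!}\,.
$$

\noindent\textbf{(P3)} If $\lambda>1$, then $\sup Z$ is exponential, and its
parameter $z>0$ solves $z=\lambda(1-e^{-z})$. If $\lambda<1$, then
$\Ex e^{z\inf Z}=(1-\lambda)z/\bigl(z-\lambda(1-e^{-z})\bigr)$ for all $z>0$.

\medskip
\noindent\textbf{(P4)} The process $\lambda^{Z(u)}e^{\kappa(\lambda)u}$ is a
martingale. Hence the probability that $(\lambda-1)Z(u)\ge0$ for some $u\ge d$
is at most $e^{-\kappa(\lambda)d}$.

\medskip
In particular, for $I=J$ or $I=\RR$,
\begin{equation}\label{tail}
\Pb\bigl(|\xi_k^I|\ge v\bigr)\le2e^{-k\kappa v},\qquad v>0.
\end{equation}

\paragraph{Record sets}
For an interval $I$ and a path $Y$, put
$$
\Rr^I(Y)=\{x\in I:\ Y(u)\le Y(x)\text{ for all }u\in I,\ u\le x\}.
$$
The running maximum of $Y_m$ grows at speed $m$ on $\Rr^I(Y_m)$ and is constant
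elsewhere. The Lebesgue measure of a set is denoted by $|\cdot|$. Put also
$$
h_m^I(x)=\Pb\bigl(Y_m(u)-Y_m(x)\le1\text{ for all }u\in I,\ u>x\bigr).
$$

\begin{lemma}\label{L1}
Let $I=J$ or $I=\RR$. Let $\Qq\subset\Rr^I(Y_m)$ be a measurable random set such
that, for each $x$, the event $\{x\in\Qq\}$ depends only on the points (of all
the realizations) lying strictly to the left of $x$. Then
\begin{equation}\label{mecke}
\Pb(\xi_m^I\in\Qq)=\int_Im\,\lambda(x)\,h_m^I(x)\,\Pb(x\in\Qq)\dd x
+\1_{\{I=J\}}\,\Pb(B\in\Qq).
\end{equation}
Moreover, with $G(d)=C(1+d)^{-1/2}e^{-\kappa d}$, we have
\begin{enumerate}
\item[(i)] $h_m^\RR\le\rho$ and $\lambda h_m^\RR\le\rho$, the latter being an
equality on $(0,+\infty)$;
\item[(ii)] $h_m^I(x)\le G(m|x|)$ for $x<0$;
\item[(iii)] $h_m^J(x)\le h_m^\RR(x)+G\bigl(m(B-x)\bigr)$;
\item[(iv)] $\Pb\bigl(x\in\Rr^J(Y_m)\bigr)\le Cm^{-1/2}$ for $x\in[B/2,B]$.
\end{enumerate}
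\end{lemma}

\section{Number of changes of the estimator}
\label{changes}

Recall that $\gamma$ is defined by~\eqref{gamma}.

\begin{theorem}\label{T1}
Suppose that \textbf{A1} and \textbf{A2} hold. If $kr^2\ge1$, then
\begin{equation}\label{onestep}
\Pb\bigl(\mle_{k+1}\ne\mle_k\bigr)
=\frac{\gamma(\rho)}k\Bigl(1+O\bigl((kr^2)^{-1/3}\bigr)\Bigr).
\end{equation}
If $nr^2\ge1$, then
\begin{equation}\label{total}
\Ex S_n=\gamma(\rho)\bigl(\ln(nr^2)+O(1)\bigr).
\end{equation}
\end{theorem}

In the asymptotic setting of~\cite{DY15}, where $\psi_n\to\psi$, $r_n\to r$ and
$nr_n^2\to+\infty$, this gives
\begin{itemize}
\item $\Ex S_n\sim\gamma(\rho)\ln n$, in the case $r\ne0$;
\item $\Ex S_n\sim6\psi\,|r_n|^{-1}\ln(nr_n^2)$, in the case $r=0$.
\end{itemize}
For instance, if the intensity doubles at $\vartheta$, the constant is
$\gamma(\ln2)\approx7.90$.

To prove the theorem, we fix $k$, put $K=k\rho^2$, and introduce a path which
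has the old drift and the new points:
$$
\tY(u)=ku-N_{k+1}(u).
$$
For $m\in\{k,k+1\}$, put $H_m=Y_m-\tY$. Thus $H_k=N_{k+1}-N_k$ and
$H_{k+1}(u)=u$. In both cases $H_m$ is nondecreasing and independent of $Y_m$.
In particular, $\Rr^I(\tY)\subset\Rr^I(Y_m)$. Put
$$
\Qq_m^I=\Rr^I(Y_m)\setminus\Rr^I(\tY),\qquad F_m^I=\{\xi_m^I\in\Qq_m^I\}.
$$
If $\xi_k\ne\xi_{k+1}$, the larger of these two points cannot be a record point
of both $Y_k$ and $Y_{k+1}$, since the maximizers are unique. So, almost surely,
\begin{equation}\label{incl}
\{\xi_{k+1}\ne\xi_k\}\subset F_k^J\cup F_{k+1}^J .
\end{equation}

The next three lemmas compute the probabilities of these events on the whole
line, control the effect of the finite interval, and show that little is lost
in~\eqref{incl}. In them, $K_0$ is a sufficiently large constant.

\begin{lemma}\label{L2}
If $K\ge K_0$, then
$$
\Pb(F_k^\RR)=\frac1k\Bigl(\frac a{1-a}+\frac b\rho\Bigr)
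+O\Bigl(\frac1{k^2\rho^2}\Bigr),\qquad
\Pb(F_{k+1}^\RR)=\frac1k\Bigl(\frac a{1-a}+\frac{ab}\rho\Bigr)
+O\Bigl(\frac1{k^2\rho^2}\Bigr).
$$
\end{lemma}

\begin{lemma}\label{L3}
For all $k\ge1$ and $m\in\{k,k+1\}$,
$$
\Pb(F_m^J)\le\min\bigl\{\Pb(F_m^\RR),\,C\rho\bigr\}+Ck^{-1/2}e^{-cK}.
$$
\end{lemma}

\begin{lemma}\label{L4}
If $K\ge K_0$, then
$$
\Pb(\xi_{k+1}\ne\xi_k)\ge\Pb(F_k^\RR)+\Pb(F_{k+1}^\RR)-\frac C{k\rho}\,K^{-1/3}.
$$
\end{lemma}

\paragraph{Final argument of the proof of Theorem~\ref{T1}}
A direct calculation gives
$$
\gamma(\rho)=\frac{2a}{1-a}+\frac{b(1+a)}\rho\,.
$$
Both $(k\rho)^{-2}$ and $k^{-1/2}e^{-cK}$ are at most $C(k\rho)^{-1}K^{-1}$. So,
for $K\ge K_0$, the relation~\eqref{onestep} follows from~\eqref{incl} and
Lemmas~\ref{L2}--\ref{L4}. For every $k$, \eqref{incl} and Lemma~\ref{L3} give
$$
\Pb(\xi_{k+1}\ne\xi_k)\le C(\rho+k^{-1/2}).
$$
This proves~\eqref{onestep} in the remaining range, where $K\asymp1$. It also
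shows that the indices $k<r^{-2}$ contribute at most $C/\rho$ to $\Ex S_n$.
Summing~\eqref{onestep} over $r^{-2}\le k<n$ yields~\eqref{total}.\qed

\section{Number of distinct values of the estimator}
\label{values}

We put $M_k=3+\min\{k,r^{-2}\}$. This is the order of the number of points in
the region where the likelihood $L_k$ is comparable to its maximum. The next
theorem needs no relation between $n$ and~$r$.

\begin{theorem}\label{T2}
Suppose that \textbf{A1} and \textbf{A2} hold. Then, for all $n\ge2$,
$$
\Ex D_n\le C\ln n\,\ln^2M_n\qquad\text{and}\qquad
\Ex D_n^{-1}\le\frac C{\ln n\,\ln^2M_n}\,.
$$
\end{theorem}

By the inequalities of Jensen and Markov, $D_n$ has the exact order
$\ln n\,\ln^2M_n$, both in mean and in probability. In the setting
of~\cite{DY15}, this order is
\begin{itemize}
\item $\ln n$, in the case $r\ne0$;
\item $\ln^2(1/|r_n|)\ln n$, in the case $r=0$.
\end{itemize}
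It is $\ln^3n$ as soon as $|r_n|\le n^{-\varepsilon}$ for some $\varepsilon>0$.

For the upper bound we use the blocks of integers
$$
\Gamma_k=\bigl\{m:\ k\le m\le k\,(1+\ln^{-2}M_k)\bigr\}\subset[k,2k].
$$
For $x\in\RR$ and $d\ge0$, let $\Ee^\pm(x,d)$ be the event that there exists
$m\in\Gamma_k$ such that
$$
Y_m(x\pm u/k)-Y_m(x)\le1\quad\text{for all }u\in[0,d],
$$
and let $\Delta^\pm(x,d)=\max_{m\in\Gamma_k}\bigl(Y_m(x)-Y_m(x\pm d/k)\bigr)^+$.
The first lemma says that the freedom to choose $m$ in a block does not spoil
the usual bound for a single path.

\begin{lemma}\label{L5}
If $0\le d\le M_k$, then $\Pb\bigl(\Ee^\pm(x,d)\bigr)\le C(1+d)^{-1/2}$. If, in
addition, $d\in\{1,2,4,\ldots\}$, then
$\Ex\bigl[\Delta^\pm(x,d);\,\Ee^\pm(x,d)\bigr]\le C$.
\end{lemma}

\begin{lemma}\label{L6}
For all $k\ge1$, we have $\Ex\,\#\{\xi_m:\ m\in\Gamma_k\}\le C$.
\end{lemma}

For the lower bound we show that a value is unlikely to be seen again much
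later.

\begin{lemma}\label{L7}
Let $m\ge k$ and $\delta=(m-k)/k$. Then $\Pb(\xi_m=\xi_k)\le k/m+Cm^{-1/2}$. If
$\delta\le M_k^{1/2}$, then also
$$
\Pb(\xi_m=\xi_k)\le C\exp\bigl\{-c\sqrt{\min\{\delta,1\}}\,\ln M_k\bigr\}.
$$
\end{lemma}

\paragraph{Final argument of the proof of Theorem~\ref{T2}}
The integers $1,\ldots,n$ can be covered by at most $C\ln n\,\ln^2M_n$ blocks
$\Gamma_k$, so the first inequality follows from Lemma~\ref{L6}.

For the second one, we apply Lemma~\ref{L7} separately in the ranges
$\delta\le1$, $1<\delta\le M_k^{1/2}$ and $\delta>M_k^{1/2}$. Since
$M_k\le4k$, this gives
$$
\sum_{m\ge k}\frac{\Pb(\xi_m=\xi_k)}m
\le\frac Ck+C\int_0^1M_k^{-c\sqrt\delta}\dd\delta+CM_k^{-c}\ln M_k+CM_k^{-1/2}
\le\frac C{\ln^2M_k}\,.
$$
Give the weight $1/k$ to each integer $k\in[\sqrt n,n]$. The total weight $w$ is
at least $c\ln n$. Grouping the indices according to the value of $\xi_k$ and
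using the Cauchy--Schwarz inequality, we get
$$
w^2\le D_n\sum_{\sqrt n\le k,m\le n}\frac{\1_{\{\xi_m=\xi_k\}}}{km}\,.
$$
As $M_k^2\ge M_n$ for $k\ge\sqrt n$, the mean of the last sum is at most
$Cw/\ln^2M_n$. Hence $\Ex D_n^{-1}\le C/(w\ln^2M_n)$.\qed

\section{Almost sure behavior for a fixed jump size}
\label{as}

\begin{theorem}\label{T3}
Let $\psi$, $r$ and $\vartheta$ be fixed and satisfy \textbf{A1} and
\textbf{A2}. Then, almost surely,
$$
\lim_{n\to+\infty}\frac{S_n}{\ln n}=\gamma(\rho)\qquad\text{and}\qquad
\lim_{n\to+\infty}\frac{D_n}{\ln n}=\nu(\rho),
$$
where the constant $\nu(\rho)$ depends only on $\rho$ and satisfies
$\nu(\rho)\asymp\ln^2(3+\rho^{-2})$.
\end{theorem}

Thus, for small $\rho$, the long-run proportion of changes which lead to a new
location is of order $\rho\ln^2(1/\rho)$.

For the proof we take a Poisson process of intensity $\lambda(u)\dd u\dd t$ on
$\RR\times(0,+\infty)$, and we let the $k$-th realization consist of its points
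with $t\in(k-1,k]$. Then $N_t$ and $Y_t(u)=tu-N_t(u)$ are defined for all real
$t>0$. Let $\xi_t^\RR$ be the largest maximizer of $Y_t$ on $\RR$. We call a
jump of $t\mapsto\xi_t^\RR$ \emph{fresh} if it leads to a value never taken
before. We call it \emph{$\eta$-isolated} if there is no other jump within
distance $\eta$ on the scale $\ln t$.

\begin{lemma}\label{L8}
Almost surely, $t\mapsto\xi_t^\RR$ is a right continuous step function with
finitely many jumps on each compact subset of $(0,+\infty)$. On the scale
$\ln t$, its jump times form a stationary ergodic point process. The same is
true of the jumps which are fresh, $\eta$-isolated, or both.
\end{lemma}

\paragraph{Final argument of the proof of Theorem~\ref{T3}}
By~\eqref{tail}, the probability $\Pb(\xi_k\ne\xi_k^\RR)$ decreases
exponentially in $k$. In particular, almost surely $\xi_k=\xi_k^\RR$ for all
large $k$.

Let $\gamma'\le+\infty$ and $\gamma'_\eta$ be the intensities of all the jumps
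and of the $\eta$-isolated ones. Then $\gamma'_\eta\uparrow\gamma'$ as
$\eta\downarrow0$. If $k>1/\eta$, an $\eta$-isolated jump in $(k,k+1]$ is the
only jump in this interval, and so
$$
\gamma'_\eta\ln(1+1/k)\le\Pb(\xi_{k+1}^\RR\ne\xi_k^\RR)\le\gamma'\ln(1+1/k).
$$
Theorem~\ref{T1} now gives $\gamma'=\gamma(\rho)$. Up to almost surely bounded
terms, $S_n$ lies between the number of $\eta$-isolated jumps and the number of
all jumps in $(1,n]$. The first limit follows by applying the ergodic theorem
and letting $\eta\downarrow0$.

Similarly, up to almost surely bounded terms, $D_n$ lies between the number of
$\eta$-isolated fresh jumps and the number of all fresh jumps in $(1,n]$. Here
we use the fact that a value taken at a time $t\le1$ is a point of the first
realization, and only finitely many of these lie in $J$. So the second limit
holds, with $\nu(\rho)$ the intensity of fresh jumps. The bounds on $\nu(\rho)$
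follow by applying Fatou's lemma to both inequalities of
Theorem~\ref{T2}.\qed

\section{Proofs of the lemmas}
\label{proofs}

\begin{proof}[Proof of Lemma~\ref{L1}]
Add a point at $x$ to one of the first $m$ realizations. This does not affect
the event $\{x\in\Qq\}$. On this event, $x$ maximizes the new path if and only
if the original path satisfies the condition defining $h_m^I(x)$. This
condition is independent of the points to the left of $x$. So the Mecke
formula~\cite[Theorem~4.1]{LP17} gives the integral in~\eqref{mecke}. The last
term corresponds to the event $\{\xi_m^J=B\}$.

For $x\ge0$, \textbf{P3} gives $h_m^\RR(x)=1-e^{-\rho}=\rho/b$. Removing points
can only decrease this probability, so it is an upper bound for $x<0$. This
proves~(i).

For the intensity $a$, the time $\sigma_1$ is finite, and \textbf{P2} with
Stirling's formula gives $\Pb(\sigma_1=j)\le Cj^{-3/2}e^{-\kappa j}$. Hence
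$\Pb(\sigma_1\ge d)\le G(d)$, which proves~(ii).

Let $\sigma$ be the first time after $x$ at which $Y_m-Y_m(x)$ reaches $1$. Then
$h_m^J(x)-h_m^\RR(x)\le\Pb(B\le\sigma<+\infty)$. On this event, the density of
the law of the path on $[x,\sigma]$ with respect to its law under the constant
intensity $a$ is
$\exp\bigl\{-\rho\bigl(Y_m(\sigma)-Y_m(x^+)\bigr)\bigr\}\le1$, where
$x^+=\max\{x,0\}$. This proves~(iii).

Finally, by \textbf{P1}, the probability in~(iv) is at most
$\Ex Y_m(x)^+/(mx)$, and $Y_m(x)$ has negative mean and variance $bmx$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L2}]
Put $s=1+1/k$. Since $k\rho\ge cK$, for $K_0$ large we have
$1-sa\ge(1-a)/2$. After rescaling to unit drift, $Y_m$ has the intensities $a$
and $b$, while $\tY$ has the intensities $sa$ and $sb$.

Let $V^-$ and $V^+$ be the suprema of $\tY$ on the negative and positive
half-lines. By \textbf{P3}, $V^+$ is exponential with the parameter $z=z(s)$
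which solves $z/(1-e^{-z})=sb$. Using \textbf{P3} again, we get
$$
k\rho\,\Ex\bigl|\Rr^\RR(\tY)\cap\RR_+\bigr|=\rho\,\Ex(V^+-V^-)^+
=\frac\rho z\,\Ex e^{-zV^-}=\frac{\rho\,(1-sa)}{z\,(1-a/b)}=f(s),
$$
where $f(s)=b(1-sa)/z(s)$. The same calculation for $Y_m$, with $z(1)=\rho$,
gives
$$
m\rho\,\Ex\bigl|\Rr^\RR(Y_m)\cap\RR_+\bigr|=f(1)=\frac{b(1-a)}\rho
=\Pb(\xi_m^\RR>0).
$$
For $x<0$, \textbf{P1} gives $\Pb\bigl(x\in\Rr^\RR(Y_m)\bigr)=1-a$ and
$\Pb(x\in\Qq_m^\RR)=(1-a)-(1-sa)=a/k$. Applying~\eqref{mecke} on each
half-line, we obtain the exact formula
\begin{equation}\label{exact}
\Pb(F_m^\RR)=\frac a{k(1-a)}\bigl(1-f(1)\bigr)+f(1)-\frac mk\,f(s).
\end{equation}

The function $z/(1-e^{-z})$ is smooth, and its derivative is at least $1/2$ on
$\RR_+$. Its logarithmic derivative at $\rho$ is $(1-a)/\rho$. Hence
$z(s)=\rho+\frac\rho{k(1-a)}+O(k^{-2})$, and so
$$
f(s)=f(1)\Bigl(1-\frac{1+a}{k(1-a)}\Bigr)+O\Bigl(\frac1{k^2\rho^2}\Bigr).
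$$
It remains to substitute this in~\eqref{exact}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L3}]
We start with a pathwise bound. Let $g\in\Rr^I(\tY)$ and $x>g$. Over $[g,x]$,
the running maxima of $Y_m$ and $\tY$ increase by $m|\Rr^I(Y_m)\cap[g,x]|$ and
$k|\Rr^I(\tY)\cap[g,x]|$ respectively. These increases differ by at most
$H_m(x)-H_m(g)$. Since $m\ge k$, it follows that
\begin{equation}\label{path}
m\,\bigl|\Qq_m^I\cap[g,x]\bigr|\le H_m(x)-H_m(g).
\end{equation}
In particular, $m|\Qq_m^J|\le H$, where $H=H_m(B)-H_m(-A)$ is independent of
$Y_m$ and $\Ex H\le C$.

We apply~\eqref{mecke} to $\Qq_m^J$ and split $J$ into three parts. Since
$\rho=k^{-1/2}K^{1/2}$, terms of the form $C\rho e^{-cK}$ can be absorbed in
the remainder $Ck^{-1/2}e^{-cK}$.

By Lemma~\ref{L1}(ii), the part $[-A,-A/2]$ contributes at most
$b\,G(kA/2)\,\Ex H\le Ck^{-1/2}e^{-cK}$.

On $(-A/2,B/2)$, Lemma~\ref{L1}(iii) allows us to replace $h_m^J$ by $h_m^\RR$
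at the cost $b\,G(kB/2)\,\Ex H$. The resulting integral is at most
$\rho\,\Ex H\le C\rho$. Further, on the event
$\{\sup_{u\le-A}Y_m(u)<Y_m(-A/2)\}$ we have
$\Qq_m^J\cap(-A/2,B]\subset\Qq_m^\RR$. By \textbf{P4}, the complement of this
event has probability at most $e^{-cK}$, and it is independent of $H$. So the
same integral is also at most $\Pb(F_m^\RR)+C\rho e^{-cK}$.

Finally, let $x\in[B/2,B]$ and $V=\max_{[-A,0]}Y_m$. If $Y_m(x)\ge V+H$, then
$\tY(x)\ge\max_{[-A,0]}\tY$. Also $\tY(x)\ge Y_m(x)-H$. Therefore \textbf{P1}
gives
\begin{align*}
mx\,\Pb\bigl(x\in\Rr^J(Y_m)\bigr)&=\Ex\bigl[Y_m(x);\,Y_m(x)\ge V\bigr],\\
mx\,\Pb\bigl(x\in\Rr^J(\tY)\bigr)&\ge\Ex\bigl[Y_m(x)-H;\,Y_m(x)\ge V+H\bigr].
\end{align*}
The variables $Y_m(x)$, $V$ and $H$ are independent, and $Y_m(x)$ takes its
values in a lattice of span~$1$. Subtracting, we get
$$
mx\,\Pb(x\in\Qq_m^J)\le\Ex H\;\Pb\bigl(Y_m(x)\ge0\bigr)
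+(\Ex H+1)\sup_{y\ge0}\,y\,\Pb\bigl(Y_m(x)=y\bigr).
$$
By Stirling's formula,
$e^{-d}d^{\,d-y}/(d-y)!\le C(1+d-y)^{-1/2}e^{-y^2/(2d)}\le C/y$ for
$0<y\le d$. So \textbf{P2} and \textbf{P4} yield
$\Pb(x\in\Qq_m^J)\le Ck^{-1}e^{-cK}$. By Lemma~\ref{L1}(i) and (iii), the part
$[B/2,B]$, including the endpoint term, contributes at most
$Ck^{-1}e^{-cK}(k\rho+\sqrt k+1)$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L4}]
Put $v=K^{-2/3}$, $W=[-v,v]$ and $\varepsilon=(k\rho)^{-1}K^{-1/3}=\rho v^2$.
For $K_0$ large we have $W\subset J$. For $m\in\{k,k+1\}$, let
$$
F_m^0=\bigl\{\xi_m^\RR\in W\text{ and }\tY(u)>\tY(\xi_m^\RR)
\text{ for some }u\in[-v,\xi_m^\RR)\bigr\}\subset F_m^\RR .
$$
On this event $\xi_m=\xi_m^\RR$.

First we show that $\Pb(F_m^\RR\setminus F_m^0)\le C\varepsilon$. We
apply~\eqref{mecke} to the set $\Qq'$ of those $x\in\Qq_m^\RR$ which lie outside
$W$ or belong to $\Rr^W(\tY)$. Since $\Pb(x\in\Qq_m^\RR)=a/k$ for $x<0$, the
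half-line $(-\infty,-v/2)$ contributes at most
$$
\frac1k\int_{kv/2}^{+\infty}G(y)\dd y\le\frac C{k\rho}\,e^{-cKv}
\le C\varepsilon.
$$
Let $g$ maximize $\tY$ on $(-\infty,-v/2]$, and put
$U=\max\{|g|,\xi_m^\RR\}$. The path $Y_m$ has no record point after
$\xi_m^\RR$. So $\Qq'\cap[-v/2,+\infty)$ is empty if $U\le v$. In all cases,
by~\eqref{path}, its measure is at most $\bigl(H_m(U)-H_m(-U)\bigr)/m$. By
\textbf{P4} and the inequality $1-sa\ge(1-a)/2$ from the proof of
Lemma~\ref{L2}, we have $\Pb(U>u)\le Ce^{-cKu}$ for $u\ge v$. Using the
Cauchy--Schwarz inequality on each event $\{jv<U\le(j+1)v\}$, we see that the
half-line $[-v/2,+\infty)$ contributes at most
$$
\rho\,\Ex\bigl[H_m(U)-H_m(-U);\,U>v\bigr]
\le C\rho\sum_{j\ge1}j\,e^{-cjKv}\le C\rho\,e^{-cK^{1/3}}\le C\varepsilon.
$$

Now let $N'$ be the number of points of the realization $k+1$ in $W$. If
$N'=0$, then $\tY=Y_k$ on $W$. So the event $F_{k+1}^0\cap\{N'=0\}$ implies
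$\xi_k\ne\xi_{k+1}$. Condition on the union of the first $k+1$ realizations,
which determines $F_{k+1}^0$. Each of its points belongs to the last
realization with probability $1/(k+1)$. The union has more than $4b(k+1)v$
points in $W$ with probability at most $e^{-ckv}$. Therefore
$$
\Pb(F_{k+1}^0,\ N'>0)\le4bv\,\Pb(F_{k+1}^\RR)+e^{-ckv}\le C\varepsilon,
$$
where we used Lemma~\ref{L2} and the bounds $kv\ge ck^{1/3}$ and
$\varepsilon\ge ck^{-4/3}$.

The event $F_k^0$ implies $N'>0$, so it is disjoint from
$F_{k+1}^0\cap\{N'=0\}$. Put
$$
\Qq''=\Bigl\{x\in W\cap\Rr^\RR(Y_k):\ 0<\max_{[-v,x]}\tY-\tY(x)\le2v\Bigr\}.
$$
Since $Y_{k+1}(u)=\tY(u)+u$, the event $F_k^0\cap\{\xi_k^\RR\notin\Qq''\}$ also
implies $\xi_k\ne\xi_{k+1}$. The $N'$ new points divide $W$ into $N'+1$
intervals, on each of which $Y_k-\tY$ is constant. The first interval does not
meet $\Qq''$. Consider another one, with left endpoint $p$. A record point $x$
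of $Y_k$ in this interval belongs to $\Qq''$ if and only if
$0<\max_{[-v,p]}\tY-\tY(x)\le2v$. This confines $Y_k(x)$ to an interval of
length $2v$. Hence $k|\Qq''|\le2vN'$, and~\eqref{mecke} gives
$$
\Pb(\xi_k^\RR\in\Qq'')\le2\rho v\,\Ex N'\le C\varepsilon.
$$
Adding the probabilities of the two disjoint events completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L5}]
It is enough to consider $d=2^i$. Put $\delta=\ln^{-2}M_k$. For
$m\in\Gamma_k$, write
$$
Y_m(x\pm u/k)-Y_m(x)=\zeta(u)+\zeta_m(u)+e_m(u),
$$
where $e_m$ is the mean, $\zeta$ is the centered contribution of the first $k$
realizations, and $\zeta_m$ is that of the realizations $k+1,\ldots,m$. We take
right continuous versions. We have $|e_m(u)|\le2\rho u$. Up to sign, $\zeta$ is
a compensated Poisson process with intensity between $a$ and $b$.

Let $I_0=[0,1]$ and $I_l=[2^{l-1},2^l]$ for $l\ge1$. Put
$$
\omega_l=\max_{m\in\Gamma_k}\,\sup_{u\in I_l}
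\bigl|\zeta_m(u)-\zeta_m(\min I_l)\bigr|,\qquad
g_l=1+\rho\,2^{l+1}+\omega_0+\cdots+\omega_l .
$$
The variables $\omega_l$ are independent of each other and of $\zeta$. Doob's
inequality, applied first in $m$ and then in $u$, gives
$\Ex\omega_l^2\le16\,b\,\delta\,2^l$. Let $\Ee_l$ be the event that
$\zeta\le g_j$ on $I_j$ for all $j\le l$. Then $\Ee^\pm(x,d)\subset\Ee_i$, and
$\Delta^\pm(x,d)\le g_i+1-\zeta(d)$ on $\Ee_i$.

Denote by $\Pb'$ and $\Ex'$ the conditional probability and expectation given
all the $\omega_l$, and put $\mu_l=\Ex'[g_l+1-\zeta(2^l);\,\Ee_l]$. The
variables $\1_{\Ee_l}$ and $(-\zeta(2^l))^+$ are monotone in the same direction
as functions of the point configuration. So they are nonnegatively correlated,
by the Harris--FKG inequality~\cite[Theorem~20.4]{LP17}. Thus
\begin{equation}\label{fkg}
\mu_l\ge\Ex'\bigl[(-\zeta(2^l))^+;\,\Ee_l\bigr]\ge c\,2^{l/2}\,\Pb'(\Ee_l).
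\end{equation}
On $\Ee_{l-1}$, stop the martingale $g_l+1-\zeta(u)$, $u\in I_l$, when it first
falls below $1$. Its jumps have size $1$, so it remains nonnegative. Optional
stopping and~\eqref{fkg} give
$$
\mu_l\le\mu_{l-1}+(g_l-g_{l-1})\,\Pb'(\Ee_{l-1})
\le\mu_{l-1}\bigl(1+C\rho\,2^{l/2}+C\,2^{-l/2}\omega_l\bigr).
$$
In the same way, $\mu_0\le g_0+1$. By the independence of the $\omega_l$,
$$
\Ex\mu_i\le C\prod_{l=1}^i\bigl(1+C\rho\,2^{l/2}+C\sqrt\delta\,\bigr)
\le C\exp\bigl\{C\rho\sqrt{M_k}+C\sqrt\delta\,\ln M_k\bigr\}\le C.
$$
This proves the second assertion. The first one follows from it
and~\eqref{fkg}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L6}]
Let $\Aa_x$ be the event that $\max_JY_m\le Y_m(x)+1$ for some $m\in\Gamma_k$.
If a point $x$ of the configuration equals $\xi_m$ for some $m\in\Gamma_k$, then
the configuration without this point belongs to $\Aa_x$. By the Mecke formula,
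$$
\Ex\,\#\{\xi_m:\ m\in\Gamma_k\}\le1+2bk\int_J\Pb(\Aa_x)\dd x.
$$
Let $d$ be the largest power of two not exceeding $M_k$, and put
$d_-=\min\{d,k(x+A)\}$ and $d_+=\min\{d,k(B-x)\}$. The event $\Aa_x$ implies
the two independent events $\Ee^\pm(x,d_\pm)$, and $\max\{d_-,d_+\}\ge cd$. So
Lemma~\ref{L5} gives
$$
\Pb(\Aa_x)\le Cd^{-1/2}\bigl((1+d_-)^{-1/2}+(1+d_+)^{-1/2}\bigr).
$$
Consequently, the integral of $k\,\Pb(\Aa_x)$ over any subset of $J$ of measure
at most $Cd/k$ is bounded. If $k\le r^{-2}$, this applies to the whole of $J$.

Suppose that $k>r^{-2}$, so that $d\asymp\rho^{-2}$. It remains to treat the
points $x$ at distance more than $d/k$ from $-A$, $0$ and $B$. Let such an $x$
be positive. Since $Y_m(0)=0$, the event $\Aa_x$ implies $\Ee^+(x,d)$,
$\Ee^-(x,d)$ and
$$
\max_{m\in\Gamma_k}Y_m(x-d/k)\ge-1-\Delta^-(x,d).
$$
The left-hand side, the pair $(\1_{\Ee^-},\Delta^-)$ and the event $\Ee^+$ are
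independent, and the law of the pair does not depend on $x$. For $y\geq 0$, the
sequence $b^{Y_m(y)}$ is a supermartingale in $m$. So, for $t\ge0$,
$$
k\int_0^{+\infty}\Pb\Bigl(\max_{m\in\Gamma_k}Y_m(y)\ge-1-t\Bigr)\dd y
\le k\int_0^{+\infty}\min\bigl\{1,\,b^{1+t}e^{-k\kappa y}\bigr\}\dd y
\le C\Bigl(\frac t\rho+\frac1{\rho^2}\Bigr).
$$
By Lemma~\ref{L5}, we have $\Pb(\Ee^\pm)\le C\rho$, and the integral of
$k\,\Pb(\Aa_x)$ over these $x$ is at most
$$
C\rho\;\Ex\bigl[\rho^{-1}\Delta^-+\rho^{-2};\,\Ee^-\bigr]\le C.
$$
Negative $x$ are treated in the same way, with the signs $\pm$ exchanged and
with the supermartingale $a^{-Y_m(y)}$, $y\le0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L7}]
If $\xi_m=\xi_k\ne B$, then $\xi_m$ is a point of one of the first $k$
realizations. Given the union of the first $m$ realizations, this has
probability $k/m$. Together with Lemma~\ref{L1}(iv), this proves the first
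bound.

For the second one, write $M=M_k$ and $\delta'=\min\{\delta,1\}$. We can suppose
that $M$ is large and that $\delta\ge M^{-1/2}$, since otherwise the bound is
trivial. Put $i_0=\lfloor M^{1/4}\rfloor$, and recall that $\rho^2M\le C$.

\emph{Common record points.} Let $I$ be an interval of length at most $M/k$ on
which the intensity has a constant value $\lambda\in\{a,b\}$. Restart the paths
from $0$ at the left endpoint of $I$, take this endpoint as the origin, and
continue them beyond $I$ with the same intensity. Let $\sigma_y$ be the first
passage times of $Y_k(\cdot/k)$. Parametrizing the record points of $Y_k$ by
their level, we get
$$
k\,\Ex\bigl|\Rr^I(Y_k)\cap\Rr^I(Y_m)\bigr|
\le\int_0^{+\infty}\Pb\bigl(\sigma_y\le M,\ \sigma_y/k\in\Rr^{\RR_+}(Y_m)\bigr)\dd y.
$$
For $y\ge i_0$, the event under the integral implies that $\sigma_{y-i_0}\le M$,
that $\sigma_y$ is finite, and that
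$Y_m(\sigma_y/k)-Y_m(\sigma_{y-i}/k)\ge0$ for $i=1,\ldots,i_0$. By \textbf{P2},
the law of $\sigma_1$ on the finite values for the intensity $b$ is $e^{-\rho}$
times its law for the intensity $a$. So, by the strong Markov property, the
probability of this event is at most $\Pb(\sigma_{y-i_0}\le M)\,\pi_{i_0}$,
where
$$
\pi_j=\Pb(T_1\ge0,\ldots,T_j\ge0),\qquad
T_i=i+\delta\sigma'_i-\Pi'(\lambda\delta\sigma'_i).
$$
Here $\sigma'_i$ are the passage times of \textbf{P2} for the intensity $a$, and
$\Pi'$ is an independent Poisson process of intensity $1$. In particular,
$(T_i)$ is a random walk. Since
$$
\int_0^{+\infty}\Pb(\sigma_y\le M)\dd y=\Ex\max_{[0,M/k]}Y_k
\le\rho M+C\sqrt M\le C\sqrt M,
$$
we obtain
\begin{equation}\label{common}
k\,\Ex\bigl|\Rr^I(Y_k)\cap\Rr^I(Y_m)\bigr|\le i_0+C\sqrt M\,\pi_{i_0}.
\end{equation}

\emph{Bound on $\pi_{i_0}$.} Let $1\le i\le i_0$ and $j_0=i^2/\delta'\le M$. For
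integers $j\in[j_0,2j_0]$ we have $\kappa j\le C$ and $i\le\sqrt j$. So
\textbf{P2} and Stirling's formula give $\Pb(\sigma'_i=j)\ge c\,i\,j^{-3/2}$,
and hence $\Pb(j_0\le\sigma'_i\le2j_0)\ge c\sqrt{\delta'}$. On this event
$i^2\le\delta\sigma'_i\le2M$. Therefore $\mu=\lambda\delta\sigma'_i$ satisfies
$\mu\ge a$ and
$$
i+\delta\sigma'_i\le\mu+i+\rho\,\delta\sigma'_i\le\mu+C\sqrt\mu.
$$
A Poisson variable of mean $\mu\ge c$ exceeds $\mu+C\sqrt\mu$ with probability
bounded away from zero. Thus $\Pb(T_i<0)\ge c\sqrt{\delta'}$. The identity of
Sparre Andersen~\cite[Section~XII.7]{Fe71} states that
$$
(1-z)\sum_{j\ge0}z^j\pi_j=\exp\Bigl\{-\sum_{i\ge1}\frac{z^i}i\,\Pb(T_i<0)\Bigr\},
\qquad0<z<1.
$$
Taking $z=1-1/i_0$ and using the monotonicity of $\pi_j$, we get
$\pi_{i_0}\le2\exp\{-c\sqrt{\delta'}\ln i_0\}$. So the right-hand side
of~\eqref{common} is at most $C\sqrt M\,R^{-2}$, where
$R=M^{c_1\sqrt{\delta'}}$ with a constant $c_1\in(0,1/8]$.

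\emph{Conclusion.} It is enough to show that
$\Pb(\xi_m=\xi_k)\le CR^{-1/2}$, and we can suppose that $R$ is large. We have
$\Pb(|\xi_k|>RM/k)\le2e^{-cR}$. Indeed, this event is empty if $k\le r^{-2}$,
and otherwise $\kappa M\ge c$ and~\eqref{tail} applies. Next, \eqref{mecke} and
Lemma~\ref{L1}(i), (iii) and (iv) give
$$
\Pb\Bigl(\xi_k>B-\frac M{kR}\Bigr)
\le Ck^{-1/2}\bigl(1+\rho M/R+\sqrt{M/R}\,\bigr)\le CR^{-1/2}.
$$
On the remaining part of $J$ we have $h_k^J\le\rho+G(M/R)\le C\sqrt{R/M}$. This
part is covered by at most $CR$ intervals $I\subset J$ to which~\eqref{common}
applies. If $\xi_m=\xi_k$, then $\xi_k\in\Rr^J(Y_k)\cap\Rr^J(Y_m)$.
So~\eqref{mecke} yields
$$
\Pb(\xi_m=\xi_k)\le CR^{-1/2}+CR\,\sqrt{R/M}\,\sqrt M\,R^{-2}\le CR^{-1/2}.
\qedhere
$$
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L8}]
Let $0<t_1<t_2$ with $t_2<bt_1$ and $at_2<t_1$. For $t\in[t_1,t_2]$ we have
$Y_t(u)\le t_2u-N_{t_1}(u)$ if $u>0$, and $Y_t(u)\le t_1u-N_{t_2}(u)$ if $u<0$.
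By the law of large numbers, both bounds tend to $-\infty$ as $|u|\to+\infty$.
Hence, for $t\in[t_1,t_2]$, all the maximizers lie in one bounded random
interval containing $0$, and only finitely many points arrive in this interval
up to the time $t_2$. Between two arrivals, $\xi_t^\RR$ selects the largest of
finitely many affine functions $t\mapsto Y_t(x)$, and ties are resolved in favor
of the largest slope $x$. This proves the first assertion.

The maps $(u,t)\mapsto(e^su,e^{-s}t)$, $s\in\RR$, preserve the measure
$\lambda(u)\dd u\dd t$. For large $|s|$ they send any given compact subset of
$\RR\times(0,+\infty)$ to a set disjoint from it. So they define a mixing flow
on the Poisson configurations. This flow multiplies the values of $\xi^\RR$ by
$e^s$ and shifts $\ln t$ by $-s$. Each of the point processes in the statement
is therefore a factor of a mixing flow, and so it is stationary and ergodic.
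\end{proof}

\end{document}
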